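# ONE TREE AT A TIME: AN ELEMENTARY PROOF OF UNIVERSAL APPROXIMATION FOR MSP-GNN VIA TREE RECOGNITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MSP-GNN is a message-passing network that maps the scenario tree of a multistage stochastic program (MSP) to a first-stage decision. Its main guarantee is that it approximates a continuous optimal decision mapping uniformly on compact domains. Such guarantees are usually derived from an injective encoding of the whole domain, or from Weisfeiler-Lehman theory and the Stone-Weierstrass theorem. We give a one-page proof that uses none of these tools. It suffices to recognize one tree at a time, and summing tent functions does this exactly. A minimum over finitely many recognizers then approximates the optimal decision. Every module is given by a ReLU formula, so even the universal approximation theorem for multilayer perceptrons is unnecessary. The proof covers the full theorem, with undirected edges, an unmarked root, the final projection, and any number $L\ge T-1$ of layers for $T$ stages.

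## 1 INTRODUCTION

A multistage stochastic program describes future uncertainty by a scenario tree, and in rolling-horizon use only the decision at the root is carried out. Anonymous (2026) proposed to predict this decision with a graph neural network (GNN), called MSP-GNN. The main theorem of that paper says that the architecture can approximate the optimal decision to any uniform accuracy.

The original argument introduces a Tree-Weisfeiler-Lehman test, cites the completeness of the Weisfeiler-Lehman (WL) test on trees, and simulates the test by a network. It then embeds a quotient of the domain homeomorphically in Euclidean space, inverts the embedding, and applies the universal approximation theorem for multilayer perceptrons (MLPs). The demanding step is to find one network that distinguishes *all pairs* of non-isomorphic trees with real features.

In this paper, we ask a network only to distinguish *one fixed tree* from all others. That tree has finitely many hidden states, so the network can count these states and flag everything else. Our contributions are the following:

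▷ In Section 5.1, we turn this observation into an explicit ReLU network that recognizes a given tree exactly (Lemmas 1 and 2).

▷ In Section 5.2, we deduce the theorem of Anonymous (2026) from one finite cover and one minimum (Theorem 1).

The complete proof is in Appendices A–D. It relies on no outside result beyond elementary properties of compact sets. A published theorem is invoked only afterwards, to transfer the conclusion from ReLU to other activations (Corollary 1).

## 2 RELATED WORK

Earlier universality proofs for graph and tree networks follow three main routes, compared with ours in Table 1.

Table 1: Ingredients of universality proofs.

| Route | How inputs are told apart | How approximation follows |
|---|---|---|
| Injective encoding (Anonymous, 2026) | WL completeness, injective multiset maps, WL simulation | Quotient homeomorphism, MLP universality |
| Stone-Weierstrass (Azizian & Lelarge, 2021; Geerts & Reutter, 2022) | Equivalence with WL tests | Function algebra, Stone-Weierstrass, MLP universality |
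| Localization (Chen et al., 2019) | Pairwise separation, taken as a hypothesis | Two finite covers, partition of unity |
| **Tree recognition (this work)** | Tent functions, one induction | One finite cover, one minimum |

**Injective encodings.** Following Zaheer et al. (2017) and Xu et al. (2019), one encodes the input without loss and then decodes it. With real features this is delicate. Amir et al. (2023) obtain injective sums of MLPs for analytic non-polynomial activations through their finite witness theorem, and show that piecewise-linear activations cannot give them. In Anonymous (2026), separation is argued for finite collections of trees (Appendix E there) and then used on the whole domain (Appendix F there). Our proof does not need that step.

**Stone-Weierstrass arguments.** Azizian & Lelarge (2021) and Geerts & Reutter (2022) convert separation power into approximation power, and Chen et al. (2023) apply this method to linear programs. To obtain the present theorem in this way, one must also show that the root color after $T-1$ rounds determines the tree. Short Stone-Weierstrass proofs are known for other architectures: Maehara & NT (2019) treat tensorized networks, and Pevný & Kovařík (2019) treat nested mean aggregation on tree-structured data.

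**Localization.** The closest strategy to ours is that of Chen et al. (2019). They assume that a model class separates every pair of non-isomorphic graphs, and combine separators into functions that locate one isomorphism class. For continuous features, a first compactness argument gives approximate locators, and a second combines them. We take the idea of locating one class from their work. We write an exact locator down directly, which removes both the pairwise separation result and the first compactness argument.

**Other borrowed ideas.** Counting finitely many states by summing indicator vectors is standard in WL simulations (see Morris et al., 2019). Cancelling the parent from a neighbor multiset is the classical argument relating color refinement to universal covers (Angluin, 1980; see Krebs & Verbitsky, 2015). Our readout has the form of the extension formula of McShane (1934), and taking a minimum over a finite subcover comes from the lattice argument in Stone (1948). What we add is an extra message coordinate that keeps indicator counting valid against arbitrary real inputs, and the short proof that results. We know of no earlier proof along these lines.

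## 3 PROBLEM SETTING

We use the setting of Anonymous (2026).

### 3.1 Scenario Trees

A *tree* $G$ is a finite rooted tree with a feature $\xi_v\in\mathbb R^d$ at every vertex $v$. We write $a(v)$ for the parent of $v$, and $\mathrm{Nbr}(v)$ for its neighbors, namely its children and its parent if it has one. The stage $t(v)$ is one plus the distance from $v$ to the root, and the *depth* of $G$ is its largest stage. We write $G\cong H$ if some bijection between the vertex sets preserves the root, the edges and the features.

Fix a compact set $\Xi\subset\mathbb R^d$. The trees with depth at most $T$, at most $B$ children per vertex and features in $\Xi$ form a finite disjoint union of spaces $\Xi^V$, one for each shape with vertex set $V$. A *compact domain* $\mathcal G$ is a nonempty compact subset of this union.

### 3.2 The Multistage Program

A scenario tree $G$ defines the program

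$$
\begin{aligned}
\min\quad & \sum_{v} p_v\, f_{t(v)}(s_v,x_v,\xi_v)\\
\text{s.t.}\quad & s_{\mathrm{root}}=s_1,\qquad s_v=g_{t(v)-1}(s_{a(v)},x_{a(v)},\xi_v)\quad(v\ne\mathrm{root}),\\
& q_{t(v)}(s_v,x_v,\xi_v)\le 0,\qquad x_v\in\mathcal X_{t(v)}\quad(\text{all } v).
\end{aligned}
\tag{1}
$$

The data $s_1,f_t,g_t,q_t,\mathcal X_t$ are the same for all trees. Either the leaves are equiprobable and $p_v$ is the fraction of leaves descending from $v$, or $p_v$ is included in the feature of $v$. When the optimal root decision exists and is unique, we denote it by $x_1^*(G)\in\mathcal X_1\subseteq\mathbb R^{d_x}$.

## 4 GRAPH NEURAL NETWORK FOR MSP

The architecture is built around the following symmetry. It was observed by Anonymous (2026), and we prove it in Appendix A for completeness.

**Proposition 1** (Invariance)**.** *If $G\cong H$ and both trees have unique optimal first-stage decisions, then $x_1^*(G)=x_1^*(H)$.*

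**Message passing.** An $L$-layer *encoder* starts from $h_v^{(0)}=\xi_v$ and computes

$$
h_v^{(l)}=\varphi^{(l)}\Big(h_v^{(l-1)},\ \sum_{u\in\mathrm{Nbr}(v)}\psi^{(l)}\big(h_v^{(l-1)},h_u^{(l-1)}\big)\Big),\qquad l=1,\dots,L,
\tag{2}
$$

where $\varphi^{(l)}$ and $\psi^{(l)}$ are MLPs. Its output $E(G)=h^{(L)}_{\mathrm{root}}$ is continuous in $G$.

**Decision readout.** An MSP-GNN is a map

$$
f_\theta(G)=\Pi_{\mathcal X_1}\big(\rho(E(G))\big),
\tag{3}
$$

where $\rho$ is an MLP and $\Pi_{\mathcal X_1}$ returns a nearest point of $\mathcal X_1$ in the Euclidean norm $\|\cdot\|$. The architecture presupposes that nearest points exist. We do not assume that $\mathcal X_1$ is convex, and ties may be broken arbitrarily.

**ReLU modules.** With $t_+=\max(t,0)$, we have

$$
t=t_+-(-t)_+,\qquad |t|=t_++(-t)_+,\qquad \min(s,t)=s-(s-t)_+.
\tag{4}
$$

The first identity lets us pad MLPs to equal depth and run them side by side. Hence every map assembled from finitely many affine maps, positive parts, $\ell_1$ norms and minima is exactly a ReLU MLP.

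## 5 TREE RECOGNITION AND UNIVERSAL APPROXIMATION

The argument has three steps: (i) recognize multisets drawn from a fixed finite set (Lemma 1); (ii) recognize a fixed tree (Lemma 2); and (iii) combine finitely many recognizers (Theorem 1).

### 5.1 Recognizing Multisets and Trees

Let $Y\subset\mathbb R^k$ be finite. Choose $r>0$ so that the $\ell_1$ balls of radius $r$ around its points are disjoint, and define

$$
\tau_y(z)=\Big(1-\frac{\|z-y\|_1}{r}\Big)_+,\qquad
\psi_Y(z)=\Big(1-\sum_{y\in Y}\tau_y(z),\ \big(\tau_y(z)\big)_{y\in Y}\Big).
\tag{5}
$$

The tents $\tau_y$ count points of $Y$, and the first coordinate flags every other point.

**Lemma 1** (Multiset Recognition)**.** *Let $M$ be a finite multiset of points of $Y$, and let $M'$ be any finite multiset in $\mathbb R^k$. If $\sum_{z\in M'}\psi_Y(z)=\sum_{z\in M}\psi_Y(z)$, then $M'=M$.*

Lemma 1 is proved in Appendix B. Now fix a tree $H$, and build an $L$-layer encoder $E_H$ one layer at a time. Once $l$ layers are defined, run them on $H$ and let $Y_l$ be the finite set of layer-$l$ states of its vertices. Define the next layer, on every input tree, by

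$$
h_v^{(l+1)}=\Big(h_v^{(l)},\ \sum_{u\in\mathrm{Nbr}(v)}\psi_{Y_l}\big(h_u^{(l)}\big)\Big).
\tag{6}
$$

This is an instance of (2) with ReLU modules, in which the update is the identity map.

**Lemma 2** (Tree Recognition)**.** *Let $G$ and $H$ have depth at most $L+1$. If $E_H(G)=E_H(H)$, then $G\cong H$.*

Lemma 2, proved in Appendix C, allows $E_H$ to confuse two trees that both differ from $H$.

*Remark* 1 (Full injectivity can fail). Take $T=2$, $L=1$, $\Xi=[0,1]$, and a root with feature $0$ and two leaves. Any ReLU message $z\mapsto\psi^{(1)}(0,z)$ is affine on some interval. Within that interval, the leaf features $(z,z)$ and $(z-t,z+t)$ produce the same root state. This is the argument of Amir et al. (2023, Proposition 4.1). Theorem 1 therefore covers cases in which no injective encoder exists.

### 5.2 Universal Approximation Theorem

**Theorem 1** (Universal Approximation)**.** *Let $\mathcal G$ be a compact domain of scenario trees with depth at most $T$, branching factor at most $B$, and features in a compact set $\Xi\subset\mathbb R^d$. Suppose that every $G\in\mathcal G$ has a unique optimal first-stage decision, and that $x_1^*$ is continuous on $\mathcal G$. For every $\varepsilon>0$ and every $L\ge T-1$, some $L$-layer MSP-GNN $f_\theta$ with ReLU modules satisfies*

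$$
\sup_{G\in\mathcal G}\|f_\theta(G)-x_1^*(G)\|<\varepsilon.
$$

This is Theorem 1 of Anonymous (2026), with the number of layers and the activation made explicit. Appendix D shows that, for suitable trees $H_1,\dots,H_n\in\mathcal G$ and weights $\lambda_{H_i}>0$, the $j$th output before projection can be taken to be

$$
y_j(G)=\min_{1\le i\le n}\Big\{x_1^*(H_i)_j+\lambda_{H_i}\big\|E_{H_i}(G)-E_{H_i}(H_i)\big\|_1\Big\}.
\tag{7}
$$

The choice of ReLU is not essential, as we show in Appendix E.

**Corollary 1** (Other Activations)**.** *Theorem 1 also holds with one-hidden-layer modules using any fixed continuous non-polynomial activation.*

## 6 CONCLUSION AND LIMITATIONS

The universality of MSP-GNN follows from three formulas: the messages (5), the layers (6) and the readout (7). The proof uses only that the target is continuous, invariant and takes values in $\mathcal X_1$, so it applies to every such function of rooted trees.

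Like the original theorem, the result is qualitative. The number of reference trees and the weights in (7) come from compactness, and we do not bound them. We make no claim about training or generalization.

# APPENDICES

## A Proof of Proposition 1 (Invariance)

*Proof.* An isomorphism preserves parents, stages, leaves and features, and hence probabilities. It therefore only renames the variables of (1), and it sends the root decision to the root decision. Uniqueness gives $x_1^*(G)=x_1^*(H)$. □

## B Proof of Lemma 1 (Multiset Recognition)

*Proof.* The tents have disjoint supports and values in $[0,1]$, and $\tau_y(z)=1$ exactly when $z=y$. So the first coordinate of $\psi_Y$ is nonnegative and vanishes exactly on $Y$. Its sum over $M$ is zero, hence so is its sum over $M'$, and all points of $M'$ lie in $Y$. On $Y$, the tent $\tau_y$ is the indicator of $y$. The remaining coordinates thus say that every $y\in Y$ has the same multiplicity in $M$ and $M'$. □

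## C Proof of Lemma 2 (Tree Recognition)

*Proof.* Run $E_H$ on both trees. For vertices $v$ of $G$ and $w$ of $H$, write $v\sim_l w$ if $h_v^{(l)}=h_w^{(l)}$.

**Step 1: One layer.** If $v\sim_{l+1}w$, then

- (a) $v\sim_l w$, and
- (b) the neighbors of $v$ and the neighbors of $w$ have the same multiset of layer-$l$ states.

The first block of (6) gives (a). The second block gives (b) by Lemma 1, because all layer-$l$ states of $H$ lie in $Y_l$.

**Step 2: Induction.** Let $G_v^l$ be the tree rooted at $v$ that consists of $v$ and its descendants within distance $l$. Define $H_w^l$ likewise. We claim:

> If $v\sim_l w$, and either both are roots or both have parents with $a(v)\sim_l a(w)$, then $G_v^l\cong H_w^l$.

For $l=0$, this holds because $v\sim_0 w$ means $\xi_v=\xi_w$. Assume the claim for $l$, and let $v,w$ satisfy its hypothesis for $l+1$.

By (a), their parents, if present, have the same layer-$l$ state. Delete one copy of that state from each multiset in (b). What remains gives a bijection $c\mapsto c'$ from the children of $v$ to the children of $w$, with $c\sim_l c'$. The parents of $c$ and $c'$ are $v$ and $w$, and $v\sim_l w$ by (a). The induction hypothesis therefore gives $G_c^l\cong H_{c'}^l$ for every child $c$. Repeated use of (a) gives $\xi_v=\xi_w$, so these isomorphisms together with $v\mapsto w$ yield $G_v^{l+1}\cong H_w^{l+1}$.

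Finally, apply the claim to the two roots with $l=L$. Every vertex lies within distance $L$ of its root, so $G\cong H$. □

## D Proof of Theorem 1 (Universal Approximation)

*Proof.* Write $F=x_1^*$ and $\eta=\varepsilon/(7\sqrt{d_x})$.

**Step 1: One reference tree.** Fix $H\in\mathcal G$. The set

$$
K=\{G\in\mathcal G:\ \|F(G)-F(H)\|_\infty\ge\eta\}
$$

is compact, and by Proposition 1 it contains no tree isomorphic to $H$. By Lemma 2, the continuous function $G\mapsto\|E_H(G)-E_H(H)\|_1$ is positive on $K$, hence bounded below on $K$ by a positive constant. Since $F$ is bounded, a large enough multiple $D_H(G)=\lambda_H\|E_H(G)-E_H(H)\|_1$ satisfies

$$
\|F(G)-F(H)\|_\infty\le\eta+D_H(G)
\tag{8}
$$

on $K$. On the rest of $\mathcal G$, (8) holds by the definition of $K$.

**Step 2: A finite minimum.** Since $D_H(H)=0$, the open sets $\{G\in\mathcal G: D_H(G)<\eta\}$ cover $\mathcal G$. Take a finite subcover, indexed by $H_1,\dots,H_n$, and set

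$$
y_j(G)=\min_i\{F_j(H_i)+D_{H_i}(G)\},
$$

as in (7). By (8), for every $i$,

$$
F_j(G)-\eta\ \le\ F_j(H_i)+D_{H_i}(G)\ \le\ F_j(G)+\eta+2D_{H_i}(G).
$$

For each $G$, some $i$ has $D_{H_i}(G)<\eta$. Hence $F_j(G)-\eta\le y_j(G)\le F_j(G)+3\eta$, and

$$
\sup_{G\in\mathcal G}\|y(G)-F(G)\|\le3\eta\sqrt{d_x}<\varepsilon/2.
\tag{9}
$$

**Step 3: The network.** Run $E_{H_1},\dots,E_{H_n}$ side by side on the common input features, concatenating their messages and states. This is a single $L$-layer ReLU encoder $E$. By (4) and (7), $y=\rho\circ E$ for a ReLU MLP $\rho$. Let $f_\theta=\Pi_{\mathcal X_1}\circ y$. Since $F(G)\in\mathcal X_1$, the nearest point $f_\theta(G)$ is no farther from $y(G)$ than $F(G)$ is. Thus

$$
\|f_\theta(G)-F(G)\|\le2\|y(G)-F(G)\|,
$$

and (9) completes the proof. □

## E Proof of Corollary 1 (Other Activations)

*Proof.* We use the theorem of Leshno et al. (1993): if $\sigma:\mathbb R\to\mathbb R$ is continuous and not a polynomial, then every continuous map $\mathbb R^k\to\mathbb R^m$ is the limit, uniformly on compact sets, of a sequence of one-hidden-layer networks with biases and activation $\sigma$.

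Choose such a sequence for each of the finitely many modules in Appendix D. Suppose that the inputs to a module converge to a bounded limit, uniformly over all trees of $\mathcal G$ and their vertices or edges. These inputs eventually lie in a fixed closed ball. On that ball the approximants converge uniformly and the ReLU module is uniformly continuous, so the outputs also converge uniformly to a bounded limit. Sums over at most $B+1$ neighbors preserve this property.

Starting from the features in $\Xi$ and passing through the modules in order, we find that the output before projection converges uniformly to $y$. Its uniform error is therefore eventually below $\varepsilon/2$, by (9). As in Appendix D, projection at most doubles the error. □
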